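# The price of successive decoding for multi-task offloading in mobile edge computing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the multi-task offloading model of Liu and Liu, up to $K$ mobile devices upload together, and the access point separates them by successive interference cancellation (SIC) in a fixed order. We ask how much energy saving SIC can lose against a receiver that attains the whole multiple-access capacity region. We assume constant upload rates, perfect cancellation, and that every device can run its tasks locally.

With one receive antenna, we prove that any set of devices whose rates lie in the capacity region splits into two groups, each decodable on its own by SIC with a suitable order and reduced powers. Hence SIC with a free order and power control keeps half of the optimal saving, and this is tight. Both freedoms are needed. The worst-case loss is a factor of exactly $K$ when the weakest device is decoded first, and $\Theta(\log K)$ when the strongest is decoded first with power control. With a free order but full powers, it is $\min\{K,\log_2(1+P)\}+O(1)$, where $P$ bounds the total received signal-to-noise ratio (SNR). With $M\le K$ receive antennas, both freedoms, and unrestricted SNR, it is $(1+o(1))M$.

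**Keywords:** Mobile edge computing, Computation offloading, Non-orthogonal multiple access, Successive interference cancellation, Worst-case analysis

## 1 Introduction

Mobile edge computing (MEC) saves battery energy by moving tasks from mobile devices to a nearby server. The saving depends on the uplink as well as the server, because a task must arrive early enough to meet its deadline. Under non-orthogonal multiple access (NOMA), several devices transmit together. The access point (AP) decodes one signal, subtracts it, and moves on to the next.

Liu and Liu [1] studied multi-task allocation in MEC (MAMEC) over such an uplink. Each device offloads at most one of its tasks, at most $K$ devices are served, and the server has limited capacity. They gave an approximation scheme for the total energy saving. Their upload rates are fixed in advance by a formula in which every device uses full power and the weakest device is decoded first.

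Their guarantee is therefore relative to the best allocation for one particular receiver. How far can that allocation be from what the channel permits, and does some simple SIC receiver always come close? A small loss of rate can make a task miss its deadline, so a comparison of sum rates does not answer this question.

We call the worst-case ratio between the capacity-region optimum and a receiver's optimum the *price* of that receiver. Our contributions are as follows.

- For one antenna, we show that every point of the Gaussian multiple-access capacity region splits into two SIC-decodable groups. No rate is lowered, no power is raised, and neither rate splitting nor time sharing is used. The price of SIC with a free order and power control is exactly 2.
- We bound the prices of the two gain-based orders and of full-power transmission from both sides. The order used in [1] has the worst possible price, $K$.
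- We show that the price grows as $(1+o(1))M$ with the number $M$ of antennas, when $K\ge M$ and the SNR is unrestricted.

**Table 1** Prices in the model of Section 3. The first four rows have one antenna. The count price measures the number of offloaded tasks.

| Decoding order | Powers | Energy price | Count price |
|---|---|---|---|
| Weakest first | Full or controlled | $K$ | $K$ |
| Strongest first | Controlled | Between $\lfloor\log_2(K+1)\rfloor$ and $\lfloor\log_{3/2}K\rfloor+1$ | $3$, for $K\ge3$ |
| Free | Full | Between $\min\{K,\ell_P\}$ and $\min\{K,\ell_P+4\}$ | Same bounds |
| Free | Controlled | $2$, for $K\ge2$ | $2$, for $K\ge2$ |
| Free, $M\le K$ antennas | Controlled | Between $M$ and $U(M)$ | Same bounds |

The third row concerns instances in which any $K$ or fewer devices have total SNR at most $P$, where $P\ge1$. We write

$$\ell_P=\lfloor\log_2(1+P)\rfloor,\qquad U(M)=\min\{3M,\ M+(13+\ln M)M^{3/4}\}.$$

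## 2 Related Work

Classical work describes how to reach the whole capacity region. The region is a polymatroid, and SIC attains its vertices [2, 3]. Rimoldi and Urbanke [4] reached every point of the single-antenna region by splitting $n$ users into at most $2n-1$ virtual users. Cao and Yeh [5] gave a distributed, asymptotically optimal form of rate splitting. These schemes use several codewords per device, whereas the model of [1] has one.

Other work optimizes SIC itself. Mollanoori and Ghaderi [6] studied the complexity of uplink scheduling with SIC. Zhang et al. [7] derived the optimal decoding order and powers for sum-rate maximization under minimum rates. The closest comparison to ours is by Yang et al. [8]. They computed the optimal sum rate under proportional rate constraints, both for rate splitting and for strongest-first SIC, and measured the gap numerically. Umer et al. [9] examined numerically when a multi-antenna uplink needs time sharing between orders. In MEC, Salmani and Davidson [10] optimized offloading energy under time division and over the full capacity region. We are not aware of earlier worst-case bounds like those in Table 1.

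Several of our tools are known. The recursion for the least SIC powers is standard, and appears for example in [8]. Sorting by the ratio of power to rate is the usual way to test membership in polymatroids of this kind [11]. Placing a job on the least loaded machine is Graham's list scheduling [12]. Partitioning a feasible set into a few sets with a stronger property is in the spirit of the signal-strengthening lemma of Halldórsson and Wattenhofer [13], which concerns links without cancellation.

### Organization

Section 3 defines the model and the price. Section 4 gives three grouping algorithms and proves the upper bounds. Section 5 constructs the worst-case instances. Section 6 concludes.

## 3 Problem Formulation

### System Model

Task $j$ of device $i$ has data size $size_{ij}$, needs $b_{ij}$ CPU cycles, and has deadline $D_{ij}$. Running it locally costs energy $E^l_{ij}=\kappa(f_i^l)^2b_{ij}$, where $f_i^l$ is the device's speed and $\kappa>0$ is a constant. The server has speed $f^r$. As in the offloading decision phase of [1], every device is able to run all its tasks locally.

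Device $i$ has one antenna and nominal transmit power $\rho_i$. The AP has $M$ antennas. Let $g_i\in\mathbb C^M\setminus\{0\}$ be the channel vector at nominal power, with the noise normalized to one, and put

$$p_i=\|g_i\|^2,\qquad u_i=g_i/\|g_i\|.$$

The setting of [1] is $M=1$, where $p_i=\rho_ih_i$ for the channel gain $h_i$. We choose the data unit so that an SNR of $x$ supports rate $\ln(1+x)$.

Each offloading device uploads at a constant rate $R_i>0$. As in [1], we do not exploit the fact that some uploads end before others. The *load* of a set $A$ of devices is $R(A)=\sum_{i\in A}R_i$. A set $S$ with given rates is *jointly decodable* if the rates lie in the capacity region [2], that is,

$$R(A)\le\ln\det\Big(I+\sum_{i\in A}g_ig_i^*\Big)\qquad\text{for all }A\subseteq S. \tag{1}$$

We describe SIC by a *stack* of devices, decoded from top to bottom. Device $i$ uses a fraction $q_i\in[0,1]$ of its nominal power and suffers interference from the devices beneath it. The stack is *decodable* if every device satisfies the standard SIC rate bound [2]

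$$R_i\le\ln\big(1+q_i\,g_i^*Y_{<i}^{-1}g_i\big),\qquad Y_{<i}=I+\sum_{j\text{ beneath }i}q_jg_jg_j^*. \tag{2}$$

The *matrix* of a stack is $Y=I+\sum_jq_jg_jg_j^*$, summed over all its devices.

A receiver type restricts the order or the powers. *Full power* means that all $q_i=1$, and *power control* allows any fractions. *Weakest first* puts smaller $p_i$ higher in the stack, and *strongest first* does the opposite. Ties are broken by any fixed rule.

When the devices have a common nominal power, the rate formula of [1] is weakest first at full power. That formula also counts interference from devices that do not offload. We omit this interference, which can only help the receiver.

Finally, define

$$\gamma_i=e^{R_i}-1,\qquad \sigma_i=\ln(p_i/\gamma_i).$$

Thus $\gamma_i$ is the SNR that device $i$ needs. We call $\sigma_i$ its *margin*. In a jointly decodable set, all margins are nonnegative.

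### Mathematical Formulation

An *allocation* consists of a set $S$ of devices, one task $j(i)$ for each $i\in S$, and rates $R_i>size_{i,j(i)}/D_{i,j(i)}$. For a given receiver, the problem is

$$\max\ \sum_{i\in S}\Big(E^l_{i,j(i)}-\rho_i\,\frac{size_{i,j(i)}}{R_i}\Big) \tag{3}$$

$$\text{s.t.}\quad \sum_{i\in S}\frac{b_{i,j(i)}}{D_{i,j(i)}-size_{i,j(i)}/R_i}\le f^r,\qquad |S|\le K, \tag{4}$$

$$\text{the receiver can decode }S\text{ at the rates }R_i. \tag{5}$$

Objective (3) is the total energy saving. It bills transmission at nominal power, so it understates the saving of a device that reduces its power. Each term of the sum in (4) is the least server speed that meets the task's deadline.

**Definition 1** The *energy price* of a receiver type is the supremum of $V^{\rm joint}/V$ over all instances with $V^{\rm joint}>0$. Here $V$ is the supremum of (3) for that type, and $V^{\rm joint}$ is the supremum when (5) means joint decodability. The *count price* is defined in the same way with objective $|S|$.

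## 4 Grouping Algorithms

Each algorithm below receives a jointly decodable set $S$ and keeps its rates unchanged. Each stack it returns is a candidate allocation, to be used without the other stacks.

TWO-STACKS is for one antenna, a free order, and power control. It balances the loads of two stacks.

**Algorithm 1** TWO-STACKS

1. Sort $S$ by non-decreasing $p_i/R_i$, and start two empty stacks.
2. For each device $i$ in this order, choose a stack of smallest load $L$. Put $i$ on top of it with $q_i=e^{L-\sigma_i}$.

GAIN-SELECT builds one stack for the strongest-first receiver. In each round it selects one device and discards at most two.

**Algorithm 2** GAIN-SELECT

1. List $S$ by non-decreasing $p_i/R_i$, and start an empty stack.
2. While the list has at least two devices:
   - let $a,a'$ be the first two, named so that $R_a\ge R_{a'}$, and delete $a$;
   - put the weakest remaining device $v$ on top of the stack;
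   - delete $a'$ and $v$, which may be the same device.
3. If one device remains, put it on top.

MARGIN-FIT handles both full power and several antennas.

**Algorithm 3** MARGIN-FIT

1. Sort $S$ by non-decreasing margin.
2. For each device $i$ in this order:
   - put $i$ on a stack whose matrix satisfies $u_i^*Y^{-1}u_i\ge e^{-\sigma_i}$, opening a new stack if there is none;
   - give $i$ the least fraction $q_i$ that satisfies (2), or $q_i=1$ in the *full-power variant*.

### Properties

We begin with the basic facts about stacks.

**Lemma 1**

(a) *The devices of a decodable stack are jointly decodable.*

(b) *Device $i$ can be put on a decodable stack with matrix $Y$, leaving the other powers unchanged, if and only if $u_i^*Y^{-1}u_i\ge e^{-\sigma_i}$. Its least fraction is then at least $e^{-\sigma_i}$. If every device uses its least fraction, the load of the stack equals $\ln\det Y$.*

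(c) *For $M=1$, an order is decodable with power control if and only if the load beneath each device $i$ is at most $\sigma_i$.*

***Proof*** We have $\det(Y+qgg^*)=(1+qg^*Y^{-1}g)\det Y$. So (2) says that adding device $i$ raises $\ln\det Y$ by at least $R_i$. Hence the load is at most $\ln\det Y$, with equality for least fractions.

Deleting devices preserves (2). Applying the load bound to every sub-stack gives (1), which proves (a). Condition (2) is equivalent to $q_i\ge e^{-\sigma_i}/(u_i^*Y_{<i}^{-1}u_i)$, and $Y_{<i}\succeq I$. This proves (b). For $M=1$, a load $L$ beneath $i$ forces $Y_{<i}\ge e^L$, with equality for least fractions. This proves (c). □

For $t>0$, define

$$\varphi(t)=\ln\frac{e^t-1}{t}=\frac t2+\ln\frac{\sinh(t/2)}{t/2}.$$

The last term is strictly increasing, so

$$\varphi(t')-\varphi(t)>\frac{t'-t}{2}\qquad\text{for }t'>t>0. \tag{6}$$

By Lemma 1(c), SIC needs each margin to cover the whole load beneath it. The next lemma shows that the capacity region always supplies half of this.

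**Lemma 2** *Let $M=1$, and number a jointly decodable set by non-decreasing $p_i/R_i$. Then $\sigma_i\ge\frac12\sum_{j<i}R_j$ for every $i$.*

***Proof*** Let $X=\sum_{j\le i}R_j$. By (1) and the ordering,

$$e^X-1\le\sum_{j\le i}p_j\le X\,\frac{p_i}{R_i}.$$

Thus $\ln(p_i/R_i)\ge\varphi(X)$. By (6),

$$\sigma_i=\ln(p_i/R_i)-\varphi(R_i)\ge\varphi(X)-\varphi(R_i)\ge\frac{X-R_i}{2}.\qquad\square$$

**Theorem 1** *For $M=1$, TWO-STACKS partitions any jointly decodable set into at most two decodable stacks.*

***Proof*** When device $i$ is placed, the two loads sum to $\sum_{j<i}R_j$. By Lemma 2, the smaller load $L$ is at most $\sigma_i$. Hence $q_i=e^{L-\sigma_i}\le1$. By induction the chosen stack has $Y=e^L$, so (2) holds with equality. □

The theorem can also be applied with $p_i$ equal to the powers that a joint decoder actually receives. So no device needs more power, time, or transmission energy than it does under joint decoding.

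**Theorem 2** *Let $M=1$, and let $S$ be a jointly decodable set of $n\ge1$ devices. GAIN-SELECT returns a strongest-first stack of at least $\lceil n/3\rceil$ devices that is decodable with power control. Repeating it partitions $S$ into at most $\lfloor\log_{3/2}n\rfloor+1$ such stacks.*

***Proof*** Each round removes at most three devices and selects one, which gives the size bound. Each selected device is the weakest of those remaining, so the stack is in strongest-first order.

Consider a round with devices $a,a',v$. If $v\ne a'$, then $v$ follows $a'$ in the list. In that case $p_v/R_v\ge p_{a'}/R_{a'}$ and $p_v\le p_{a'}$, so $R_v\le R_{a'}$. In either case,

$$R_v\le\tfrac12(R_a+R_{a'}).$$

Let $a_l,a'_l,v_l$ be the devices of round $l$. The $k$th selected device $v_k$ survives all rounds $l<k$. It therefore follows the $2(k-1)$ distinct devices $a_l,a'_l$ in the original list. Lemma 2 gives

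$$\sigma_{v_k}\ge\tfrac12\sum_{l<k}(R_{a_l}+R_{a'_l})\ge\sum_{l<k}R_{v_l}.$$

By Lemma 1(c), the stack is decodable.

The unselected devices are still jointly decodable, so the algorithm can be repeated. After $r$ repetitions at most $(2/3)^rn$ devices remain, and this is less than one when $r>\log_{3/2}n$. □

The analysis of MARGIN-FIT rests on the following counting bound, which holds for every $M$.

**Lemma 3** *Let $A_1,\dots,A_n$ be disjoint subsets of a jointly decodable set, each of load at least $T>0$. Suppose that all their devices have margin at most $\sigma$, where $\sigma>0$. Put $s=e^\sigma$ and $k=n/M$. Then*

$$e^{kT}\le1+ks(e^T-1)\qquad\text{and}\qquad n<M\Big(1+\frac{2\sigma}{T}\Big).$$

***Proof*** Let $A=\bigcup_cA_c$. On the box $0\le z_j\le\gamma_j$, $j\in A$, consider

$$F(z)=\det\Big(I+s\sum_{j\in A}z_ju_ju_j^*\Big)-\prod_{j\in A}(1+z_j).$$

At a vertex of the box, $F\ge0$ by (1) applied to the support of that vertex, because $p_j\le s\gamma_j$. Each $u_ju_j^*$ has rank one, so $F$ is affine in each coordinate. Hence $F\ge0$ on the whole box.

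Each $A_c$ has load at least $T$, so we can choose $z$ in the box with $\prod_{j\in A_c}(1+z_j)=e^T$ for every $c$. Then $\sum_{j\in A_c}z_j\le e^T-1$. The arithmetic–geometric mean inequality for eigenvalues gives

$$e^{nT}\le\det\Big(I+s\sum_jz_ju_ju_j^*\Big)\le\Big(1+\frac{sn(e^T-1)}{M}\Big)^M.$$

This is the first claim. The second is trivial if $k\le1$. If $k>1$, the first claim reads $\varphi(kT)-\varphi(T)\le\sigma$, and (6) gives $(k-1)T/2<\sigma$. □

By Lemma 1(b), the stacks of MARGIN-FIT are decodable. To bound their number, suppose that it opens $m+1\ge2$ stacks, and consider the moment just before the last one is opened. Let $Y_1,\dots,Y_m$ be the matrices of the existing stacks, and let $u=u_i$ for the device $i$ that fits on none of them.

Since $u^*Y_c^{-1}u<e^{-\sigma_i}$ for all $c$, we can choose $\sigma>\sigma_i\ge0$ such that, with $s=e^\sigma$,

$$u^*Y_c^{-1}u\le1/s\ \text{ for all }c,\qquad \sigma_j\le\sigma\ \text{ for every device }j\text{ placed so far}. \tag{7}$$

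The next two proofs use this notation, together with $\theta=1-1/s>0$.

**Theorem 3** *Let $M=1$, and let $S$ be jointly decodable with $\sum_{i\in S}p_i\le P$. The full-power variant of MARGIN-FIT opens at most $\ell_P+4$ stacks.*

***Proof*** By (7), each of the $m$ stacks has total received power at least $s-1$, and each of its devices has $\gamma_j\ge p_j/s$. Its load is therefore at least $\ln(1+\sum_jp_j/s)\ge\ln(1+\theta)$. Lemma 3 with $T=\ln(1+\theta)$ gives

$$1+m\theta+\binom m2\theta^2\le(1+\theta)^m\le1+ms\theta.$$

Since $s-1=s\theta$, it follows that $s\ge(m-1)/2$. For $m\ge3$, we apply (1) to the union of the stacks and obtain

$$1+P\ge(2-1/s)^m\ge2^m\Big(1-\frac1{m-1}\Big)^m\ge\frac{2^m}{8}.$$

The last step uses $(1-1/r)^r\ge1/4$ and $1-1/r\ge1/2$ for $r\ge2$. Hence $m\le\ell_P+3$, which also holds when $m<3$. □

**Theorem 4** *With $M$ antennas and power control, MARGIN-FIT partitions any jointly decodable set into at most $U(M)$ decodable stacks.*

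***Proof*** We first prove the bound $3M$. We then improve it separately for large and small $\sigma$.

*Step 1: $m<3M$.* By (7), each $Y_c$ has an eigenvalue at least $s$. Since $Y_c\succeq I$, its load $\ln\det Y_c$ is at least $\sigma$. Lemma 3 with $T=\sigma$ gives $m<3M$, so $m+1\le3M$.

*Step 2: the case $\sigma\ge M^{-3/4}$.* We use the fact that all the stacks block the same direction $u$. We may assume $m\ge2$.

Let $H_c$ have columns $\sqrt{q_j}\,g_j$ for the devices $j$ of stack $c$, so that $Y_c=I+H_cH_c^*$. Let $H=[H_1\ \cdots\ H_m]$. By Lemma 1(b) and (7), every $q_j\ge1/s$. Hence (1) gives

$$\prod_c\det Y_c\le\det(I+sHH^*)\le s^M\det(I+H^*H).$$

Let $\Delta$ be block diagonal with blocks $I+H_c^*H_c$, so that $\det\Delta=\prod_c\det Y_c$. The matrix

$$C=\Delta^{-1/2}(I+H^*H)\Delta^{-1/2}$$

is positive definite, has identity diagonal blocks, and satisfies

$$\det C\ge s^{-M}. \tag{8}$$

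Put $\xi=\Delta^{-1/2}H^*u$. Then $C\succeq\xi\xi^*$, and by (7) block $c$ of $\xi$ has squared norm

$$u^*H_c(I+H_c^*H_c)^{-1}H_c^*u=1-u^*Y_c^{-1}u\ge\theta.$$

Make a unitary change of basis in each block so that $\xi$ is supported on the first coordinates of the blocks. Let $C'$ be the $m\times m$ principal submatrix of $C$ on these coordinates. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks, for any partition of the coordinates (Fischer's inequality [14]). All diagonal entries of $C$ equal one, so $\det C\le\det C'$.

The matrix $C'$ has trace $m$, and its largest eigenvalue is at least $\|\xi\|^2\ge m\theta$. Its other eigenvalues therefore sum to at most $m/s$. Thus

$$\det C\le m\Big(\frac{m}{(m-1)s}\Big)^{m-1}\le e\,m\,s^{-(m-1)}. \tag{9}$$

Combining (8) and (9) gives $(m-1-M)\sigma\le\ln(em)$. By Step 1,

$$m+1\le M+2+M^{3/4}\ln(3eM)\le M+(13+\ln M)M^{3/4}.$$

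*Step 3: the case $\sigma<M^{-3/4}$.* We show that $m<M+12M^{3/4}$, which suffices. For $M<64$ this follows from Step 1, so let $M\ge64$. Put

$$T=M^{1/4}\sigma,\qquad y=\sqrt M\,T=M^{3/4}\sigma<1,\qquad \eta=2T\le y/4.$$

By Lemma 3, fewer than $M+2M^{3/4}$ stacks have load at least $T$. Let $m'$ be the number of other stacks, and let $A$ be the set of their devices. Let $\lambda_1\ge\dots\ge\lambda_M$ be the eigenvalues of $G=\sum_{j\in A}g_jg_j^*$.

By the Cauchy–Schwarz inequality and (7), $u^*Y_cu\ge s$ for every $c$. Since all $q_j\le1$,

$$\lambda_1\ge u^*Gu\ge m'(s-1)\ge m'\sigma. \tag{10}$$

Each $j\in A$ has $R_j<T$, so $p_j\le e^\sigma(e^{R_j}-1)\le e^\eta R_j$. Together with (1), this gives

$$e^{-\eta}\sum_k\lambda_k\le R(A)\le\sum_k\ln(1+\lambda_k).$$

In other words, $\sum_k\psi(\lambda_k)\ge0$ for $\psi(\lambda)=\ln(1+\lambda)-e^{-\eta}\lambda$. The maximum of $\psi$ is $\eta-1+e^{-\eta}\le\eta^2/2$. Hence

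$$-\psi(\lambda_1)\le M\eta^2/2=2y^2.$$

On the other hand, for $\lambda\ge0$,

$$-\psi(\lambda)=\int_0^\lambda\frac{x}{1+x}\,dx-(1-e^{-\eta})\lambda\ge\frac{\lambda^2}{2(1+\lambda)}-\eta\lambda.$$

Write $\lambda_1=\tau y$. Using $y<1$ and $\eta\le y/4$, we obtain

$$\frac{\tau^2}{2(1+\tau)}\le\frac\tau4+2.$$

Thus $\tau^2\le9\tau+8$, so $\tau<10$. By (10), $m'<10y/\sigma=10M^{3/4}$. Adding the two kinds of stacks gives $m<M+12M^{3/4}$. □

## 5 Worst-Case Instances

We evaluate the receivers on explicit instances, and complete the proof of the main result.

**Theorem 5** *In the model of Section 3, the energy and count prices satisfy the bounds in Table 1, under the conditions stated there.*

***Proof of the upper bounds*** Take a jointly decodable allocation and partition it into at most $r$ stacks of the required type. Each stack, with its original tasks and rates, satisfies (4) and (5). The objective is additive, so one stack has at least $1/r$ of its value.

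Single devices always give $r\le K$. Theorems 1–4 give the other values of $r$. The count bound of 3 follows from the first part of Theorem 2. □

The rest of this section proves the lower bounds.

### Instance Setup

It is enough to specify channels, rates, and weights.

**Lemma 4** *Let $S$ be jointly decodable with $|S|\le K$, and give its devices weights $w_i>0$. Suppose that every subset decodable by a given receiver type has total weight at most 1. Then the energy price of that type is at least $\sum_{i\in S}w_i$. If the weights are equal, the same holds for the count price.*

***Proof*** For each subset of $S$, the decodable rate vectors form a closed and downward-closed set. So for small $\epsilon>0$, lowering all rates to $(1-\epsilon)R_i$ makes no new subset decodable.

Give the devices a common nominal power $\rho$ and a common speed $f_i^l=\omega$. Give device $i$ one task, with deadline 1, size $(1-\epsilon)R_i$, and $b_i=\omega w_i$ cycles. Single devices are decodable, so $w_i\le1$ and local execution is feasible. Set $f^r=\sum_ib_i/\epsilon$.

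The whole of $S$, at the rates $R_i$, satisfies (4). Any allocation must use rates above $(1-\epsilon)R_i$, so the given receiver can serve total weight at most 1. This proves the count claim. An offloaded task saves between $\kappa\omega^3w_i-\rho$ and $\kappa\omega^3w_i$. Letting $\omega\to\infty$ proves the energy claim. □

For $M=1$, we use the *symmetric set* with parameters $n$ and $x>0$. It has $n$ devices with

$$R_i=x/n,\qquad p_i=(e^x-1)/n.$$

It is jointly decodable, because $\ln(1+kp_i)$ is concave in $k$ and equals $kR_i$ at $k=0$ and $k=n$.

### Performance of Different Decoding Orders

**Free order.** Take a symmetric set with $n\le K$ even. Its common margin is $\varphi(x)-\varphi(x/n)$, so $\sigma_i/R_i\to(n-1)/2$ as $x\to0$. For small $x$, Lemma 1(c) allows at most $n/2$ devices in a stack. Weights $2/n$ show that both prices are at least 2.

**Weakest first.** For any $t>0$ and $i=1,\dots,K$, let

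$$R_i=2^{i-1}t,\qquad\sigma_i=(2^{i-1}-1)t,\qquad p_i=e^{\sigma_i}(e^{R_i}-1).$$

Since $\sigma_i=\sum_{j<i}R_j$, the stack with $1,\dots,K$ from bottom to top is decodable. Hence the set is jointly decodable.

The $p_i$ are strictly increasing. So for $i<j$, a weakest-first stack has $j$ beneath $i$, which is impossible because $R_j>\sigma_i$. Only one device can be served, and both prices equal $K$. In particular, the optimum approximated in [1] can be a factor arbitrarily close to $K$ below what the channel permits.

**Strongest first, number of tasks.** Let devices 1 and 2 form the symmetric set with $n=2$ and $x=2t$. Add device 3 with

$$R_3=3t/4,\qquad p_3=e^{2t}(e^{3t/4}-1).$$

For $A\subseteq\{1,2\}$ we have $1+\sum_{i\in A}p_i\le e^{2t}$. Adding device 3 to $A$ therefore raises the right side of (1) by at least $R_3$, so the three devices are jointly decodable.

As $t\to0$, we have $p_1=p_2\sim t$, $p_3\sim3t/4$, and $\sigma_1=\sigma_2\sim t/2$. For small $t$, device 3 is the weakest, so any strongest-first stack of two or more devices has device 1 or 2 on top. The load beneath that device is at least $3t/4$, which exceeds its margin. Hence the count price is at least 3.

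**Strongest first, energy.** Let $\ell=\lfloor\log_2(K+1)\rfloor$ and $n=2^\ell-1$. Choose $r_1>\dots>r_n$ in $(1,1+1/n)$, and put

$$R_i=tr_i,\qquad\sigma_i=\sum_{j<i}R_j,\qquad p_i=e^{\sigma_i}(e^{R_i}-1).$$

This set is jointly decodable by Lemma 1. Since $p_i=tr_i+O(t^2)$, we have $p_1>\dots>p_n$ for small $t$.

Consider a decodable strongest-first stack of $k$ devices whose smallest index is $i$. Device $i$ is on top, so

$$(k-1)t\le\sigma_i\le(i-1)(1+1/n)t<it.$$

Thus $k\le i$. Take the non-increasing weights $w_j=2^{-\lfloor\log_2j\rfloor}$, defined for all $j\ge1$. The stack has weight at most $w_i+\dots+w_{2i-1}$. This sum equals 1, by induction on $i$ from $w_1=1$ and $w_i=w_{2i}+w_{2i+1}$. The $n$ devices have total weight $\ell$, so the energy price is at least $\ell$.

### Performance Without Power Control

Take the symmetric set with $x=\ln(1+P)$ and $n=\min\{K,\ell_P\}$. Its total SNR is $P$, and every device has $\gamma_i\ge1$.

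At full power, a device with another beneath it has signal-to-interference-plus-noise ratio (SINR) at most $p_i/(1+p_i)<1$. Only one device can be served in any order, so both prices are at least $n$.

### Performance of Different Numbers of Antennas

Let $\Lambda=3^M$ and $\beta=\Lambda(1+\Lambda)$. Choose $g_1,\dots,g_M\in\mathbb C^M$ with Gram matrix $\Lambda I+\beta\mathbf 1\mathbf 1^{\mathsf T}$, which is positive definite. Give every device the rate $R=\ln(3(1+\Lambda))$. The common values of $p_i$ and $\gamma_i$ are $p=\Lambda+\beta$ and $\gamma=3\Lambda+2$.

For any $k\ge1$ of these devices, the determinant in (1) equals

$$(1+\Lambda)^k(1+k\Lambda)\ge\big(3(1+\Lambda)\big)^k=e^{kR}.$$

So the set is jointly decodable.

Suppose that $j$ lies beneath $i$ in a decodable stack. Device $j$ needs $q_jp\ge\gamma$, so $Y_{<i}\succeq I+\gamma u_ju_j^*$. Since $|g_i^*u_j|^2=\beta^2/p$, the SINR of device $i$ is at most

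$$p-\frac{\gamma}{1+\gamma}\cdot\frac{\beta^2}{p}=\frac{p^2-\beta^2}{p}+\frac{\beta^2}{p(1+\gamma)}\le2\Lambda+\frac\Lambda3<\gamma.$$

This is a contradiction. SIC serves only one of the $M$ devices, whatever its order and powers, so both prices are at least $M$. The instance uses an SNR of about $9^M$ per device. This completes the proof of Theorem 5. □

## 6 Conclusion and Future Work

We measured SIC receivers for multi-task offloading against the capacity region. With one antenna, a free decoding order together with power control guarantees half of the optimal energy saving. Neither a gain-based order nor full-power transmission guarantees any constant fraction. With $M$ antennas, the guaranteed fraction is asymptotically $1/M$ when $K\ge M$ and the SNR is unrestricted.

Two gaps remain in Table 1: the leading constant of the strongest-first energy price, and the exact price for a fixed $M\ge2$. Our algorithms convert a given jointly decodable allocation, and we have not addressed how to compute an optimal one. It would also be useful to determine the multi-antenna price at bounded SNR, and to allow imperfect cancellation or rates that change as uploads finish.

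#### Abbreviations

AP: Access point; MAMEC: Multi-task allocation in mobile edge computing; MEC: Mobile edge computing; NOMA: Non-orthogonal multiple access; SIC: Successive interference cancellation; SINR: Signal-to-interference-plus-noise ratio; SNR: Signal-to-noise ratio.

#### References

1. Liu J, Liu X (2022) Energy-efficient allocation for multiple tasks in mobile edge computing. J Cloud Comput 11
2. Tse D, Viswanath P (2005) Fundamentals of Wireless Communication. Cambridge University Press, Cambridge
3. Tse DNC, Hanly SV (1998) Multiaccess fading channels, Part I: polymatroid structure, optimal resource allocation and throughput capacities. IEEE Trans Inf Theory 44(7):2796–2815
4. Rimoldi B, Urbanke R (1996) A rate-splitting approach to the Gaussian multiple-access channel. IEEE Trans Inf Theory 42(2):364–375
5. Cao J, Yeh EM (2006) Asymptotically optimal multiple-access communication via distributed rate splitting. arXiv:cs/0605041
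6. Mollanoori M, Ghaderi M (2011) On the complexity of wireless uplink scheduling with successive interference cancellation. In: Proc Allerton Conference on Communication, Control, and Computing
7. Zhang J et al (2020) Optimal and sub-optimal uplink NOMA: joint user grouping, decoding order, and power control. IEEE Wirel Commun Lett. https://doi.org/10.1109/LWC.2019.2951765
8. Yang Z, Chen M, Saad W, Xu W, Shikh-Bahaei M (2019) Sum-rate maximization of uplink rate splitting multiple access (RSMA) communication. arXiv:1906.04092
9. Umer M, Mohsin MA, Bilal A, Cioffi JM (2026) Canonical optimization for MIMO MAC design. arXiv:2605.03214
10. Salmani M, Davidson TN (2018) Uplink resource allocation for multiple access computational offloading (extended version). arXiv:1809.07453
11. Federgruen A, Groenevelt H (1986) The greedy procedure for resource allocation problems: necessary and sufficient conditions for optimality. Oper Res 34(6):909–918
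12. Graham RL (1966) Bounds for certain multiprocessing anomalies. Bell Syst Tech J 45(9):1563–1581
13. Halldórsson MM, Wattenhofer R (2009) Wireless communication is in APX. In: Proc ICALP
14. Horn RA, Johnson CR (2013) Matrix Analysis, 2nd edn. Cambridge University Press, Cambridge
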